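\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsthm, amsmath, amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newcommand{\Dcal}{\mathcal{D}}

\title{A Note on Two-State Counterexamples for the MuZero Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{jiang2024note} showed that the multi-step reward prediction loss (the ``MuZero loss'') can need exponentially many trajectories to reject a wrong model, even in a deterministic environment with state-action coverage $2$. This note gives a simpler proof, with two states, constant transition functions, and no estimate of a rare event. The conclusion is also stronger: the loss tells the two models apart with probability zero, at every sample size. Two states also suffice for the companion result on stochastic environments, for open-loop target policies, and when coverage is required in the learned model as well.
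\end{abstract}

\section{Background}
One way to train a dynamics model is to feed it the actions of a logged trajectory and compare the rewards it predicts with the logged ones. This is a simplified form of the objective of MuZero \citep{schrittwieser2020mastering}. \citet{jiang2024note} proved two negative results about using this loss for off-policy evaluation (OPE):

\begin{itemize}
\item In a stochastic environment, the loss can strictly prefer a model that evaluates policies incorrectly (Proposition~2 there).
\item In a deterministic environment with state-action coverage $2$, a polynomial number of trajectories can have an exponentially small chance of separating such a model from the truth (Proposition~3 there). We regard this as the main result.
\end{itemize}

The original proof of the main result is the only one we know of. It builds a binary tree of action histories and plants an exceptional reward at one leaf. It then compares the predictions of two models over all action sequences and starting levels, and computes the probability of the one sequence on which they differ.

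None of these steps is needed. The loss takes its actions from the data, whereas OPE takes them from the target policy, which looks at the model's states. If the reward is simply the action, a wrong state costs nothing in the loss but still changes the return. Proposition~\ref{prop:main} turns this observation into a proof.

Two comments on scope:
\begin{enumerate}
\item Proposition~\ref{prop:main} alone proves the main result, and Proposition~\ref{prop:stoch} alone proves the stochastic one. Propositions~\ref{prop:open} and~\ref{prop:cover} meet additional requirements that the original statements do not impose.
\item As in the original, the claims concern OPE with the reward prediction loss. They do not concern the full MuZero algorithm, which also predicts values and policies.
\end{enumerate}

\section{Setup and Notation}
\paragraph{MDPs and Models} Every MDP below has horizon $H$, states $\{0,1\}$ at each level, actions $\{0,1\}$, and initial state $s_1=1$. The rewards $r_h=R_h(s_h,a_h)\in\{0,1\}$ are known, and we write $R$ when they do not depend on $h$. A model $M$ differs from the environment $M^\star$ only in its transition function $P$. Its OPE prediction $J_M(\pi)$ is the expectation of $\sum_{h=1}^H r_h$ when $\pi$ is run in $M$.

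\paragraph{Data and Coverage} The dataset consists of $n$ independent trajectories of a Markov policy $\pi_\Dcal$ in $M^\star$. Let $d^\pi_{M,h}$ be the distribution of $(s_h,a_h)$ under $\pi$ in $M$, and let $d^\Dcal_h:=d^{\pi_\Dcal}_{M^\star,h}$. We say that $\pi$ has \emph{coverage $2$} if
\[
d^\pi_{M^\star,h}(s,a)\le 2\,d^\Dcal_h(s,a)\qquad\text{for all } h,s,a.
\]
This is the density-ratio condition of \citet{jiang2024note}, written so as to avoid $0/0$.

\paragraph{The Loss} Given a data trajectory $\tau=(s_1,a_1,r_1,\ldots,s_H,a_H,r_H)$ and a level $h$, start the model at $\hat s^{(h)}_h=s_h$ and draw $\hat s^{(h)}_{t+1}\sim P(\cdot\mid \hat s^{(h)}_t,a_t)$, using the logged actions and fresh randomness. Set
\[
\ell(M;\tau):=\sum_{h=1}^H\sum_{t=h}^H\Big(r_t-R_t\big(\hat s^{(h)}_t,a_t\big)\Big)^2 .
\]
The loss of $M$ is the average of $\ell(M;\tau)$ over the dataset. It \emph{distinguishes} $M$ from $M^\star$ if their losses differ.

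\section{Two-State Counterexamples}

\subsection{Stochastic environments}
To guess the outcome of a biased coin, it is better to name the likelier side than to toss a second copy of the coin. This is the familiar fact that the linear score is improper \citep{gneiting2007strictly}, and it already gives the first result.

\begin{proposition}[{\citealp[Proposition~2]{jiang2024note}}]\label{prop:stoch}
There are a stochastic MDP $M^\star$ and a model $M$ such that, for any $\pi_\Dcal$, (1) the expected loss of $M$ is strictly below that of $M^\star$, and (2) $J_M(\pi)\ne J_{M^\star}(\pi)$ for every $\pi$.
\end{proposition}
\begin{proof}
Let $H=2$ and $R(s,a)=s$. Whatever the action, let $s_2\sim\mathrm{Bernoulli}(1/3)$ in $M^\star$ and $s_2=0$ in $M$. The loss on a trajectory is the indicator of $\hat s^{(1)}_2\ne s_2$. Its mean is $2\cdot\frac13\cdot\frac23=\frac49$ for $M^\star$ and $\frac13$ for $M$. Every policy has return $4/3$ in $M^\star$ and $1$ in $M$.
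\end{proof}

The original example uses three successor states and action-dependent rewards. Here the actions play no role, and both successors occur in the data. The mechanism is the same: a sampled squared loss favors models with low variance. \citet{voelcker2025calibrated} analyze this bias for a family of value-aware losses.

\subsection{Deterministic environments}
We now prove the main result. The original statement asks for a deterministic $M^\star$, a target policy with coverage $2$, and a model with a wrong OPE prediction that is distinguished from $M^\star$ with probability exponentially small in $H$ when $n$ is polynomial. We obtain probability zero for every $n$.

\begin{proposition}[{strengthening \citealp[Proposition~3]{jiang2024note}}]\label{prop:main}
For every $H\ge2$, there are deterministic $M^\star$ and $M$, a data policy $\pi_\Dcal$, and a target policy $\pi$ such that (1) $\pi$ has coverage $2$, as does every other policy, and (2) $J_M(\pi)-J_{M^\star}(\pi)=H-1$, yet both models have loss $0$ on every dataset.
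\end{proposition}
\begin{proof}
Let $M^\star$ always move to state $0$, and let $M$ always move to state $1$. Take
\[
R(s,a)=a,\qquad \pi(s)=s,\qquad \pi_\Dcal\text{ uniform}.
\]
At each level $M^\star$ has one reachable state, where the data takes each action with probability $1/2$. This gives (1). For (2), every predicted reward and every logged reward at level $t$ equals the logged action $a_t$, so both losses are $0$. But $\pi$ earns $1,0,\ldots,0$ in $M^\star$ and $1,1,\ldots,1$ in $M$.
\end{proof}

The separation from maximum likelihood is retained: $M$ gives probability zero to every logged transition, so a single transition rejects it.

The idea has precedents. \citet{jiang2024note} points out that the loss treats actions in an open-loop way, and pairs this with a state-dependent target policy in the stochastic counterexample; see also \citet{rezende2020causally} on action-conditioned models in stochastic environments. In the language of state abstraction, our two states are bisimilar but $\pi$ treats them differently. Abstractions for OPE are commonly required to exclude this, as in the $\pi$-irrelevance condition of \citet{hao2024off}. What we add is the observation that this mismatch proves the deterministic result directly.

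\paragraph{Open-loop target policies} The target policy in the original proof plays a fixed action sequence, while ours reads the state. A reader who wants to keep that feature can still discard the tree, since the model only has to remember whether all actions so far were $1$.

\begin{proposition}\label{prop:open}
For every $H\ge2$, there are deterministic $M^\star$ and $M$ such that, with uniform $\pi_\Dcal$ and $\pi\equiv1$, (1) every policy has coverage $2$, and (2) $J_M(\pi)=1$ and $J_{M^\star}(\pi)=0$, yet the loss distinguishes the models with probability $1-(1-2^{-H})^n\le n2^{-H}$.
\end{proposition}
\begin{proof}
Let $M^\star$ always move to $0$, which gives (1) as before. Let $M$ move to $s'=sa$, and let the only reward be $R_H(s,a)=sa$. All true rewards are $0$, and $M^\star$ has loss $0$. A roll-out of $M$ from level $h$ predicts the final reward $s_ha_h\cdots a_H$, and in the data $s_h=0$ unless $h=1$. Hence $\ell(M;\tau)=a_1\cdots a_H$, which is nonzero with probability $2^{-H}$. Finally, $\pi$ stays at state $1$ in $M$ and earns $1$.
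\end{proof}

This model is the standard combination lock, and the argument is that of \citet{jiang2024note} with the history compressed to one bit. \citet{ren2026when} use a similar all-success product to prove an exponential lower bound for learning from trajectory-level outcomes.

The probability in Proposition~\ref{prop:open} is the smallest possible for deterministic models and a fixed action sequence $\pi$ with coverage $2$. Indeed, along the unique trajectory of $\pi$ in $M^\star$ we have $\pi_\Dcal(a_h\mid s_h)\ge d^\Dcal_h(s_h,a_h)\ge1/2$, so each sample is this trajectory with probability at least $2^{-H}$. On it, the logged rewards sum to $J_{M^\star}(\pi)$ and the rewards predicted from level $1$ sum to $J_M(\pi)$. If these differ, $M$ has positive loss while $M^\star$ has loss $0$. So it is the state-dependent target that lets Proposition~\ref{prop:main} do without a rare event.

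\paragraph{Coverage in the learned model} In the last two examples, as in the tree, the wrong model visits states that the data does not reach at that level. \citet{jiang2024note} observes that the tree is ruled out if one requires the data to cover $d^\pi_M$. A small change to Proposition~\ref{prop:main} meets this requirement too.

\begin{proposition}\label{prop:cover}
For every $H\ge2$, there are deterministic $M^\star$ and $M$ and a policy $\pi$ such that, with uniform $\pi_\Dcal$, (1) $d^\Dcal_h$ is uniform for $h\ge2$, and both $d^\pi_{M^\star,h}$ and $d^\pi_{M,h}$ are at most $2d^\Dcal_h$ for all $h$, and (2) $J_{M^\star}(\pi)-J_M(\pi)\ge(H-1)/8$, yet both models have loss $0$ on every dataset.
\end{proposition}
\begin{proof}
Take $R(s,a)=a$, so that both losses vanish. Let $M$ always move to $1$, and let $M^\star$ move to $s'=a$. Then $d^\Dcal_h\equiv1/4$ for $h\ge2$. Let $\pi$ act uniformly at state $1$ and play $1$ at state $0$.

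Write $p_h$ for the probability of $s_h=0$ under $\pi$ in $M^\star$. Since $p_1=0$ and $p_{h+1}=(1-p_h)/2$, we have $p_h\in[1/4,1/2]$ for $h\ge2$. Thus under $\pi$ no state-action pair has probability above $1/2$ in $M^\star$. The same is true in $M$, where the state is always $1$. This gives (1) for $h\ge2$, and at $h=1$ the three distributions coincide. Finally, $J_M(\pi)=H/2$ and $J_{M^\star}(\pi)=\sum_{h=1}^H(1+p_h)/2\ge H/2+(H-1)/8$.
\end{proof}

\section{Discussion}
In deterministic environments the loss can fail for two different reasons. In Proposition~\ref{prop:open}, the action sequence that exposes the model is rare, and enough data eventually finds it. In Propositions~\ref{prop:main} and~\ref{prop:cover}, no such sequence exists. The second failure is unaffected by how the data is collected: in Proposition~\ref{prop:main} both losses remain $0$ when $\pi_\Dcal=\pi$, where every importance weight is $1$.

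An OPE guarantee for this loss with state-dependent policies therefore needs more than a coverage assumption. Natural options are to restrict the target policy so that it treats states with identical reward predictions alike, or to add the target policy's action probabilities to the quantities that the model must predict.

\end{document}
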